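# CONVERGENCE RATES OF m OUT OF n BOOTSTRAP VARIANCE ESTIMATORS FOR SAMPLE AND REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Lee (2005) obtained a normal limit for the $m$ out of $n$ bootstrap variance estimator of a sample quantile, with a relative error bound of order $n^{-1/3}$ at best. We sharpen their theorem and extend it to the covariance matrix of a regression quantile. We assume a fixed number of bounded regressors, coefficients confined to a ball of polynomially growing radius, and a nondegenerate conditional density that is locally Lipschitz of order $\nu$. For $\nu\le1$ and $\log n\ll m\le n$, the relative error is an asymptotically normal term of order $m^{1/4}n^{-1/2}$, with explicit covariance, plus $O_p(m^{-\nu/2})$. The ordinary pairs bootstrap therefore has exact rate $n^{-1/4}$ when $\nu>1/2$. The expansion also holds for $1<\nu\le2$ for sample quantiles, and for correctly specified regressions with an intercept whose other regressors satisfy Cramér's condition. A simple correction removes these last restrictions. For $\nu=2$ the relative error is then $O_p(n^{-2/5})$, without any smoothing.

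*Key words and phrases:* $m$ out of $n$ bootstrap, pairs bootstrap, quantile, quantile regression, variance estimation.

## 1. Introduction

Let $(x_1,Y_1),\dots,(x_n,Y_n)$ be independent copies of $(x,Y)\in\mathbb R^d\times\mathbb R$. Fix $p\in(0,1)$ and put $\rho(t)=t(p-1\{t<0\})$. The $p$-th regression quantile $\hat\beta$ of Koenker and Bassett (1978) minimizes $\sum_i\rho(Y_i-x_i^\top b)$. It estimates the root $\beta$ of $\mathbb E\psi(b)=0$, where $\psi(b)=x(1\{Y<x^\top b\}-p)$. The *location model* $x\equiv1$ gives the sample quantile. Write $e=Y-x^\top\beta$, and let $f(\cdot|x)$ be the conditional density of $e$. The first-order approximation to $V_n=\mathrm{Cov}(\hat\beta)$ is $n^{-1}\Sigma$, where

$$\Sigma=J^{-1}\Omega J^{-1},\qquad J=\mathbb E\{f(0|x)xx^\top\},\qquad \Omega=\mathbb E\{\psi(\beta)\psi(\beta)^\top\}.\tag{1.1}$$

Since $J$ involves an unknown density, standard errors are commonly computed by resampling the pairs $(x_i,Y_i)$.

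Most of what is known about their accuracy concerns the location model. Ghosh *et al.* (1984) prove consistency of the bootstrap variance of the median under a fractional moment condition. Hall and Martin (1988) find that the $n$ out of $n$ bootstrap has relative error of exact order $n^{-1/4}$. Cheung and Lee (2005) take resamples of size $m\propto n^\lambda$, $0<\lambda<1$. For densities Lipschitz of order $\nu\in(1/2,1]$ they obtain a normal limit and the rate $n^{-\nu/(2\nu+1)}$. Their best rate, $n^{-1/3}$, is slower than the rate $n^{-2/5}$ of the smoothed bootstrap with a second-order kernel. Banerjee and Chakrabarty (2025) re-examine the one-sample estimator in their study of Studentized bootstrap quantiles.

For regression quantiles, Hahn (1995) proves consistency of the bootstrap distribution. De Angelis *et al.* (1993) give rates for bootstrap distribution estimators in $L_1$ regression, and Buchinsky (1995) compares covariance estimators by simulation. Kato (2011) proves consistency of the bootstrap covariance estimator. We know of no convergence rate or limit law for that estimator, either for $m=n$ or for $m<n$.

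We supply both, for bounded regressors and coefficients confined to a polynomially growing ball. Our theorem contains that of Cheung and Lee and the limit law of Hall and Martin. It covers every fixed dimension, every $m\le n$ with $m/\log n\to\infty$, and every $\nu\in(0,2]$, subject to a design condition when $\nu>1$. Sample quantiles satisfy that condition. Thus the estimator studied by Cheung and Lee already attains $n^{-2/5}$ when the density has a Lipschitz derivative.

Section 2 recalls the rates available from smoothing. Section 3 gives the main theorem and shows that its rates are sharp for $\nu>1/2$. Section 4 removes the design condition by correcting the estimator, and Section 5 concludes. The Appendix contains the proofs.

## 2. Smoothing methods

In the location model, Hall *et al.* (1989) resample from a kernel density estimate. With a kernel of order $r$ and a density having $r$ bounded, uniformly continuous derivatives, the relative error is of order $n^{-r/(2r+1)}$. Only $r=2$ allows a nonnegative kernel, and it gives $n^{-2/5}$.

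In regression, Powell (1991) replaces $J$ in (1.1) by a kernel estimate computed from the residuals. Kato (2012) proves asymptotic normality of this estimate and derives its optimal bandwidth. Under second-order smoothness the resulting rate is again $n^{-2/5}$. We take this rate as the benchmark for the unsmoothed bootstrap.

## 3. m out of n bootstrap

Draw $m$ pairs with replacement from the sample, and let $\beta^*$ be their $p$-th regression quantile. With $\mathbb E^*$ denoting expectation given the sample, the estimator of $V_n$ is

$$\hat V_m=(m/n)\,\mathbb E^*\{(\beta^*-\hat\beta)(\beta^*-\hat\beta)^\top\}.\tag{3.1}$$

We call $n(\hat V_m-V_n)$ its relative error.

Unrestricted regression quantiles need not have second moments. We therefore minimize over $\{|b|\le n^A\}$, in both sample and resample, where $A>0$ is fixed and may be arbitrarily large. Any measurable choice of minimizer is allowed, except that in the location model we take the largest. In that model $\hat\beta$ and $\beta^*$ are the order statistics of ranks $[np]+1$ and $[mp]+1$, truncated at $\pm n^A$.

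We assume the following.

**(C1)** $x$ is bounded and $\mathbb E\psi(\beta)=0$.

**(C2)** Given $x$, the error $e$ has a density $f(\cdot|x)$ on a fixed interval $(-\delta,\delta)$. This density is bounded and Lipschitz of order $\nu\in(0,2]$, uniformly in $x$, and $J$ is positive definite.

For $\nu>1$, the Lipschitz condition means that $f'(\cdot|x)$ is bounded and Lipschitz of order $\nu-1$, uniformly in $x$. The conditional quantile of $Y$ need not be linear. When $\nu>1$ we also use a design condition.

**(D)** Either (i) $x\equiv1$; or (ii) $x=(1,u^\top)^\top$ with $d\ge2$, $\limsup_{|t|\to\infty}|\mathbb E\exp(it^\top u)|<1$, and $P(e<0|x)$ is bounded away from 0 and 1.

Case (ii) holds, for example, if $u$ has a density and the model is correctly specified.

**THEOREM 3.1.** *Assume (C1), (C2), $m\le n$ and $m/\log n\to\infty$. If $\nu>1$, assume also (D). Then*

$$n^{3/2}m^{-1/4}(\hat V_m-V_n)=S_n+O_p(m^{-1/4-\nu/2}n^{1/2}),\tag{3.2}$$

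*where $S_n$ converges in distribution to $S=\Sigma HJ^{-1}+J^{-1}H\Sigma$. Here $H$ is a centred Gaussian symmetric matrix such that, for every symmetric $M$,*

$$\mathrm{Var}\{\mathrm{tr}(MH)\}=\frac1{2\sqrt\pi}\,\mathbb E\left\{\frac{f(0|x)(x^\top Mx)^2}{(x^\top\Sigma x)^{1/2}}\right\},\tag{3.3}$$

*with $0/0=0$. The conclusion persists if $V_n$ is replaced by $n^{-1}\Sigma$, or if (3.1) is centred at $\mathbb E^*\beta^*$. In the location model the truncation may be omitted if $\mathbb E|Y|^\eta<\infty$ for some $\eta>0$.*

For a vector $c\ne0$, formula (3.3) gives

$$\mathrm{Var}(c^\top Sc)=2\pi^{-1/2}\,\mathbb E\{f(0|x)(c^\top\Sigma x)^2(c^\top J^{-1}x)^2(x^\top\Sigma x)^{-1/2}\}.$$

This is positive, because $\mathbb E\{f(0|x)(c^\top\Sigma x)(c^\top J^{-1}x)\}=c^\top\Sigma c>0$. In the location model, with $c=1$, it equals $2\pi^{-1/2}[p(1-p)]^{3/2}f(0)^{-4}$. Taking there $\nu=\frac12+\varepsilon\le1$ and $m\propto n^\lambda$ recovers Theorem 3.1 of Cheung and Lee (2005). Their additional remainder $O_p(m^{1/4}n^{-1/2})$ tends to zero and can be included in $S_n$.

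**COROLLARY 3.1.** *Under the conditions of Theorem 3.1:*

(i) *if $\nu>1/2$ and $m\propto n^{2/(2\nu+1)}$, the relative error is $O_p(n^{-\nu/(2\nu+1)})$, which is $O_p(n^{-2/5})$ for $\nu=2$;*

(ii) *if $\nu>1/2$ and $m=n$, then $n^{5/4}(\hat V_n-V_n)$ converges in distribution to $S$;*

(iii) *if $\nu\le1/2$ and $m=n$, the relative error is $O_p(n^{-\nu/2})$.*

The exponents in (i) cannot be improved by another choice of $m$.

**PROPOSITION 3.1.** *For each $\nu\in(1/2,2]$ there is a location model with $p=1/2$, satisfying (C1) and (C2), in which no sequence $m\le n$ with $m/\log n\to\infty$ gives a relative error $o_p(n^{-\nu/(2\nu+1)})$.*

The covariance (3.3) is that of a normalized Powell estimate of $J$ with a normal kernel and bandwidth $(x_i^\top\Sigma x_i/m)^{1/2}$ at the $i$-th observation. Bandwidths of this form occur in the induced smoothing of Brown and Wang (2005). The bootstrap produces them without a pilot estimate of $\Sigma$.

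The main difficulty is the remainder in (3.2). The Bahadur representation of $\beta^*$ has relative error of order $m^{-1/4}$, whereas we need second moments to within $m^{-\nu/2}$. An exchangeability identity reduces the error to $m^{-1/2}$ for every bounded design. Under (D), a local limit argument shows that the terms of order $m^{-1/2}$ cancel.

## 4. Correction for general designs

Condition (D) excludes discrete regressors other than the intercept. It is used only to approximate one matrix, and that matrix can be computed from the resamples. Let $\psi_i$ be the score of the $i$-th observation, and put $\Psi_n=n^{-1}\sum_i\psi_i$. Define

$$W=\Psi_n(\beta^*),\qquad\Omega^*=m\,\mathbb E^*(WW^\top),\qquad\hat\Omega=n^{-1}\sum_i\psi_i(\hat\beta)\psi_i(\hat\beta)^\top .$$

The matrix $\hat\Gamma=m\,\mathbb E^*\{(\beta^*-\hat\beta)W^\top\}\hat\Omega^{-1}$ estimates $J^{-1}$; set it to zero if $\hat\Omega$ is singular. Related regression estimates of a Jacobian appear in Zeng and Lin (2008) and Zhu (2018). We use $\hat\Gamma$ to form

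$$\tilde V_m=\hat V_m-n^{-1}\hat\Gamma(\Omega^*-\hat\Omega)\hat\Gamma^\top.\tag{4.1}$$

This requires no further fitting and no further tuning parameter.

**THEOREM 4.1.** *Assume (C1), (C2), $m\le n$ and $m/\log n\to\infty$. For every $\nu\in(0,2]$, the expansion (3.2) and Corollary 3.1 hold with $\tilde V_m$ in place of $\hat V_m$, with the same limit $S$ and without condition (D).*

## 5. Conclusion

Under (C1) and (C2) with $\nu>1/2$, the usual pairs bootstrap estimates the covariance of a regression quantile at the exact rate $n^{-1/4}$. Smaller resamples improve this to $n^{-\nu/(2\nu+1)}$, provided that for $\nu>1$ either (D) holds or the correction (4.1) is used. At $\nu=2$ the unsmoothed bootstrap thus matches second-order kernel methods. Higher-order kernels remain faster for smoother densities.

Our results concern fixed $d$, bounded regressors and nonrandom $m$. We have not determined when the uncorrected estimator attains $n^{-2/5}$ with discrete regressors.

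## Appendix

### A.1 *Proof of Theorem* 3.1

Let $c,C$ denote positive constants, and let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. Put

$$a_n=m^{1/4}n^{-1/2},\qquad \ell=1+mn^{-9/10},\qquad\nu_1=\min(\nu,1).$$

Then $n^{-1/2}=o(a_n)$, $\ell\le2m^{1/10}$ and $\ell m^{-1/2}=m^{-1/2}+o(a_n)$.

Write $Z=\bar O(r)$ if every $L^q$ norm of $Z$, $q<\infty$, is $O(r)$ under the joint law of sample and resample. Such bounds multiply, are preserved by $\mathbb E^*$, and imply $O_p(r)$. A quantity is *negligible* if it is $O(n^{-L})$ for every $L$, as is $\exp(-cm)$. Our variables are bounded by powers of $n$, so events of negligible probability do not affect $\bar O$ bounds.

Let $P_N$ be the empirical measure of $N$ independent observations from $P$. For a VC-subgraph class with envelope $F$, Theorem 2.14.1 of van der Vaart and Wellner (1996) gives

$$\big\|\sup_g|(P_N-P)g|\big\|_q\le C_qN^{-1/2}\|(P_NF^2)^{1/2}\|_q ,$$

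where $C_q$ depends only on $q$ and the VC index. For bounded $F$, the bounded differences inequality then gives $P\{\sup_g|(P_N-P)g|>t\}\le C\exp(-cNt^2)$. We apply these bounds coordinatewise to classes $\{g_0+g_11(Y<x^\top b)\}$ with $g_0,g_1$ fixed and bounded. Their VC indices are bounded in terms of $d$. Both bounds also apply conditionally to the resample.

Let $\Psi=\mathbb E\psi$, and let $\Psi^*$ be the resample mean of $\psi$. By (C2),

$$\Psi(b)=J(b-\beta)+O(|b-\beta|^{1+\nu_1}).$$

Fix a small closed ball $\mathcal B$ of radius $r_0$ about $\beta$, on which $|x^\top(b-\beta)|<\delta$ and $(b-\beta)^\top\Psi(b)\ge c|b-\beta|^2$. Almost surely the sample is in *general position*: observations having zero residual at a common point of $\mathcal B$ have linearly independent $x_i$. Indeed, a linear dependence would determine some $e_i\in(-\delta,\delta)$ from the regressors and the other errors, and this has probability zero.

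Define

$$U=\Psi_n(\beta)-\Psi^*(\beta),\qquad G_n(z)=m^{1/4}n^{1/2}\{(\Psi_n-\Psi)(\beta+m^{-1/2}z)-(\Psi_n-\Psi)(\beta)\}.$$

Let $D$ be the number of draws, counted with multiplicity, that have zero residual at $\beta^*$. We use $W$ and $\Omega^*$ from Section 4.

**LEMMA A.1.** *Outside an event of negligible probability, all minimizers for the sample and the resample are interior to $\mathcal B$. Moreover,*

$$\hat\beta-\beta=\bar O(n^{-1/2}),\quad\beta^*-\beta=\bar O(m^{-1/2}),\quad\Psi_n(\hat\beta)=\bar O(n^{-1}),\quad D=\bar O(\ell),$$

$$\Psi^*(\beta^*)=\bar O(\ell/m),\quad\sup_z\frac{|G_n(z)|}{1+|z|}=\bar O(1),\quad W-U=\bar O(m^{-3/4}).$$

PROOF. The vector $\Psi^*(b)$ is a subgradient of the averaged resample criterion. If $b$ lies strictly between $\beta$ and a minimizer $\tilde b$, convexity gives $(b-\beta)^\top\Psi^*(b)\le0$. Hence $\min(|\tilde b-\beta|,r_0)\le C\sup|\Psi^*-\Psi|$. The same argument applies to the sample. The maximal and exponential inequalities now give the first assertion and the first two bounds.

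At an interior minimizer zero is a subgradient, so $m|\Psi^*(\beta^*)|\le CD$. Likewise $n|\Psi_n(\hat\beta)|\le Cd$. Let $N_i$ be the number of times observation $i$ is drawn. General position gives $D\le d\max_iN_i$. For an integer $q$, the $q$-th factorial moment of $N_i$ is at most $(m/n)^q$, whence

$$\mathbb E\max_iN_i^q\le q^q+C_q\,n(m/n)^q.$$

Taking arbitrary $q\ge10$ proves $D=\bar O(\ell)$, and with it the bound on $\Psi^*(\beta^*)$.

The class $\{\psi(b)-\psi(\beta):|b-\beta|\le r\}$ has envelope $C1\{|e|\le Cr\}$, and $P(|e|\le Cr)=O(r)$. A binomial variable with mean $\mu$ has $L^q$ norm at most $C_q(1+\mu)$. Therefore, for $r\ge1/n$,

$$\Big\|\sup_{|b-\beta|\le r}|(\Psi_n-\Psi)(b)-(\Psi_n-\Psi)(\beta)|\Big\|_q\le C_q(r/n)^{1/2}.\tag{A.1}$$

Using the binomial bound twice gives the same inequality for $\Psi^*-\Psi_n$, with $m$ in place of $n$. Take $r=2^jm^{-1/2}$ and sum over $j\ge0$ with weights $2^{-j}$. This proves the bound on $G_n$, and shows that

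$$(\Psi^*-\Psi_n)(\beta^*)-(\Psi^*-\Psi_n)(\beta)=\bar O(m^{-3/4}).$$

The left side equals $\Psi^*(\beta^*)-(W-U)$, which proves the last bound. □

The next proof uses a relation between fitted and leave-one-out residuals. Gibbs *et al.* (2025) use a relation of this kind to calibrate coverage.

**LEMMA A.2.** *We have $\mathbb E^*W=\bar O(\ell/m)$ and $\Omega^*=\Omega+\bar O(\ell m^{-1/2})$. Every third moment of $W$ under $\mathbb E^*$ is $\bar O(\ell m^{-2})$.*

PROOF. Add an independent draw, labelled 0, and let $\beta^+$ be the minimizer of least norm for the $m+1$ draws. It is symmetric in the draws, and Lemma A.1 applies to it. Write $\psi_i^*$ for the score of draw $i$, $r(b)$ for the residual of draw 0, and $\Lambda$ for the summed criterion of the other draws.

Suppose $r(\beta^+)>0$. Then $\beta^+$ minimizes the convex function $\Lambda+pr$ locally, and hence over the whole parameter set. Since $\Lambda(\beta^*)\le\Lambda(\beta^+)$, we get $r(\beta^*)\ge r(\beta^+)>0$. The case $r(\beta^+)<0$ is symmetric. Thus $\psi_0^*(\beta^*)=\psi^*_0(\beta^+)$ unless $r(\beta^+)=0$.

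Put $\xi_i=\psi_i^*(\beta)-\Psi_n(\beta)$, $\bar U=-m^{-1}\sum_{i=0}^m\xi_i$ and $U_i=\bar U+\xi_i/m$. Then $U_0=U$, $\mathbb E^*\bar U=0$ and $\bar U=\bar O(m^{-1/2})$. Let $g$ be a monomial of degree $j\in\{0,1,2\}$. By exchangeability and the bound on the number of zero residuals,

$$\mathbb E^*\{Wg(U)\}=\mathbb E^*\{\psi_0^*(\beta^*)g(U_0)\}=\frac1{m+1}\mathbb E^*\sum_{i=0}^m\psi_i^*(\beta^+)g(U_i)+\bar O(\ell m^{-1-j/2}).$$

Expand $g(U_i)$ about $\bar U$. The constant term is absorbed in the remainder, since $\sum_i\psi_i^*(\beta^+)=\bar O(\ell)$. The quadratic term occurs only for $j=2$, and is $O(m^{-2})$. For the linear term, note that $b\mapsto\mathbb E\psi(b)\psi(\beta)^\top$ is Lipschitz at $\beta$. The maximal inequality therefore gives

$$(m+1)^{-1}\sum_i\psi_i^*(\beta^+)\xi_i^\top=\Omega+\bar O(m^{-1/2}).$$

It follows that

$$\mathbb E^*\{Wg(U)\}=m^{-1}\Omega\,\mathbb E^*\nabla g(\bar U)+\bar O(\ell m^{-1-j/2}).\tag{A.2}$$

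The leading term vanishes for $j=0$ and $j=2$. Also $m\mathbb E^*UU^\top=\Omega+\bar O(n^{-1/2})$, and the third moments of $U$ are $O(m^{-2})$. By Lemma A.1,

$$WW^\top=WU^\top+UW^\top-UU^\top+\bar O(m^{-3/2}),$$

and, for any three coordinates,

$$W^aW^bW^c=W^aU^bU^c+U^aW^bU^c+U^aU^bW^c-2U^aU^bU^c+\bar O(m^{-2}).$$

Taking $\mathbb E^*$ and applying (A.2) completes the proof. □

For the next lemma we start from Koenker and Bassett's (1978) characterization of basic solutions. De Angelis *et al.* (1993) and Portnoy (2012) treat the intercept as a lattice coordinate in related expansions, and Portnoy also uses a small smoothing perturbation. Here the sampling distribution is empirical, and the first correction term must be shown to cancel.

**LEMMA A.3.** *If $\nu>1$ and (D) holds, then $\Omega^*=\Omega+O_p(\epsilon_n)$, where $\epsilon_n=m^{-1}+n^{-1/2}$.*

PROOF. In the location model, the resample order statistic of rank $[mp]+1$ can be represented as $Y_{(\lceil n\tau\rceil)}$, where $\tau$ is beta with parameters $[mp]+1$ and $m-[mp]$. There are no tied observations in $\mathcal B$, so $W=\tau-p+\bar O(n^{-1})$. Hence, for any $\nu$,

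$$\Omega^*=m\mathbb E(\tau-p)^2+O_p(m^{1/2}/n),\qquad m\mathbb E(\tau-p)^2=p(1-p)+O(m^{-1}).\tag{A.3}$$

Now assume case (ii) of (D). Shrink $\mathcal B$ so that three properties hold on it: $\pi_b=P(Y<x^\top b|x)$ is bounded away from 0 and 1; $\Omega(b)=\mathrm{Cov}\,\psi(b)$ is uniformly positive definite; and $|\Psi(b)-J(b-\beta)|\le|J(b-\beta)|/2$. Put $\omega(z)=(1+|z|)^{-d-3}$.

*Step 1: restricting the sample.* Fix a small $\delta_1>0$, and write $t=(t_1,t_2)\in\mathbb R\times\mathbb R^{d-1}$. Conditioning on $x$ gives

$$|\mathbb E\exp\{it^\top\psi(b)\}|\le1-\mathbb E\{\pi_b(1-\pi_b)(1-\cos t^\top x)\}.$$

The right side is at most $1-c$ when $|t_1|\le\pi$ and $|t|\ge\delta_1$. For $t_2$ bounded away from zero, this follows from Cramér's condition. For small $t_2$, it holds because $t^\top x$ stays away from $2\pi\mathbb Z$.

Apply the exponential inequality at each point of a grid of mesh $1/n$ in $\{|t|\le n^{2d+5}\}$. With probability tending to one, the empirical characteristic function obeys a bound of the same form in that range, uniformly over $\mathcal B$. With probability arbitrarily close to one, all empirical moments of $\psi(b)$ up to order three are within $Cn^{-1/2}$ of their population values, uniformly in $b$. In Steps 2–4 we fix a sample in general position with these properties.

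*Step 2: a local limit expansion.* For a $d$-subset $h$ of the observations, let $X_h$ have rows $x_j^\top$, $j\in h$, and let $Y_h$ be the corresponding responses. Let $\mathcal H$ consist of those $h$ for which $X_h$ is invertible and $b_h=X_h^{-1}Y_h\in\mathcal B$. All bounds below are uniform over $\mathcal H$.

Let $\mu_h$, $\Omega_h$ and $\chi_h$ be the mean, covariance and characteristic function of $\psi_i(b_h)$ when $i$ is uniform on the complement of $h$. Let $T$ be a sum of $m'$ independent such vectors, where $m/2\le m'\le m$. Its first coordinate lies in $\mathbb Z-m'p$. Let $\lambda$ be the product of counting measure on this set and Lebesgue measure on $\mathbb R^{d-1}$. Choose a smooth even function $\vartheta$, equal to 1 for $|t|\le\delta_1$ and to 0 for $|t|\ge2\delta_1$, and set

$$\gamma(y)=(2\pi)^{-d}\int\vartheta(t)\exp(-it^\top y)\chi_h(t)^{m'}dt .$$

We claim that, for convex sets $\mathcal C$ in a ball of radius $O(m)$,

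$$P^*(T\in\mathcal C)=\int_{\mathcal C}\gamma\,d\lambda+O(n^{-d-4}).\tag{A.4}$$

Add an independent $N(0,\varepsilon^2I)$ vector to the last $d-1$ coordinates of $T$, with $\varepsilon=n^{-2d-4}$. The resulting $\lambda$-density is

$$(2\pi)^{-d}\int_{|t_1|\le\pi}\exp(-it^\top y-\varepsilon^2|t_2|^2/2)\,\chi_h(t)^{m'}dt.$$

The range $\delta_1\le|t|\le n/\varepsilon$ contributes negligibly by Step 1. So does $|t|>n/\varepsilon$, because of the Gaussian factor. The density is therefore $\gamma+O(\varepsilon^2)$, uniformly. The perturbation exceeds $n\varepsilon$ with negligible probability. Enlarging or shrinking each convex slice of $\mathcal C$ by $n\varepsilon$ changes the total $\lambda$-measure by $O(m^{d-1}n\varepsilon)$. As $\gamma$ is bounded, (A.4) follows.

We also have

$$(m')^{d/2}\gamma(m'\mu_h+\sqrt{m'}\,v)=\phi_{\Omega_h}(v)\{1+(m')^{-1/2}\kappa_h(v)\}+O(m^{-1}\omega(v)),\tag{A.5}$$

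where $\kappa_h$ is the usual odd cubic Edgeworth polynomial. To see this, take $\delta_1$ small and consider complex $t$ within bounded distance of the real ball $|t|\le2\delta_1\sqrt{m'}$. The summands are bounded. Hence the log characteristic function of $(T-m'\mu_h)/\sqrt{m'}$ equals its quadratic and cubic Taylor terms plus $O(|t|^4/m)$. The characteristic function then differs from its one-term Edgeworth approximation by $O(m^{-1}\exp(-c|t|^2))$. Cauchy's inequalities give the same bound for derivatives of each fixed order; compare Bhattacharya and Rao (1976, §9). Fourier inversion and integration by parts yield (A.5).

*Step 3: probabilities of basic solutions.* Condition on $(N_j)_{j\in h}=k$, where all $k_j\ge1$ and $|k|=\sum k_j\le m/2$. Larger $|k|$ may be ignored, since $P^*(N_j\ge l)\le1/l!$. Put $m'=m-|k|$. Then $\sum_{i\notin h}N_i\psi_i(b_h)$ is distributed as $T$. The point $b_h$ is a minimizer exactly when this sum belongs to

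$$\mathcal C_{h,k}=\Big\{-\sum_{j\in h}k_jx_j(s_j-p):s\in[0,1]^d\Big\}.$$

If the sum is interior to this set, $b_h$ is the unique minimizer.

The lattice constraint on the first coordinate reads $\sum k_js_j\equiv mp\pmod1$. Fix $j\in h$. For almost every value of the other $d-1$ coordinates of $s$, the constraint has exactly $k_j$ solutions $s_j\in[0,1]$. A linear change of variables now shows that

$$\lambda(\mathcal C_{h,k})=|\det X_h|\prod_{j\in h}k_j ,$$

and that those other coordinates are uniform under the normalized restriction of $\lambda$. Since $d\ge2$ and $j$ was arbitrary, every coordinate of $s$ is uniform. Thus the boundary of $\mathcal C_{h,k}$ is $\lambda$-null, and its $\lambda$-centroid is $(p-\frac12)\sum k_jx_j$.

Let $P_h$ be the $P^*$-probability, summed over $k$, of the interior event above. These events are disjoint for different $h$. If all minimizers are interior to $\mathcal B$, an extreme point of the set of minimizers is some $b_h$ with $N_j\ge1$ for all $j\in h$. Applying (A.4) to each $\mathcal C_{h,k}$ and to its interior therefore gives $\sum_hP_h=1-O(n^{-4})$.

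Put

$$z_h=m^{1/2}\mu_h,\qquad\alpha_h=m^{d/2}n^{-d}|\det X_h|,\qquad x_h^+=\sum_{j\in h}x_j .$$

For $y\in\mathcal C_{h,k}$, the argument in (A.5) is $v=-z_h+m^{-1/2}y+O(|k|^2(1+|z_h|)/m)$. Taylor expansion gives

$$m^{d/2}\gamma(y)=\phi_{\Omega_h}(z_h)\{1+m^{-1/2}(z_h^\top\Omega_h^{-1}y-\kappa_h(z_h))\}+O(m^{-1}|k|^C\omega(z_h)).$$

Integrate over $\mathcal C_{h,k}$, which replaces $y$ by the centroid, and sum over $k$. The weights $P^*\{(N_j)_{j\in h}=k\}\prod k_j$ have total $m(m-1)\cdots(m-d+1)n^{-d}$. After normalization, each $k_j-1$ is binomial $(m-d,1/n)$. So $k_j$ has mean $1+O(m/n)$ and bounded moments.

Since $f(\cdot|x)$ is Lipschitz, Step 1 gives

$$b_h-\beta=m^{-1/2}J^{-1}z_h+O(|z_h|^2/m+n^{-1/2}),\tag{A.6}$$

and $\Omega_h=\Omega+m^{-1/2}L(z_h)+O(|z_h|^2/m+n^{-1/2})$ for a fixed linear map $L$. The third cumulants in $\kappa_h$ differ from those of $\psi(\beta)$ by $O(m^{-1/2}|z_h|+n^{-1/2})$. The derivative of $\phi_\Omega(z)$ with respect to $\Omega$ is even in $z$. Consequently, for a fixed odd polynomial $\Pi$,

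$$P_h=\alpha_h\phi_\Omega(z_h)\Big[1+m^{-1/2}\big\{\Pi(z_h)+(p-\tfrac12)z_h^\top\Omega^{-1}x_h^+\big\}\Big]+O(\epsilon_n\alpha_h\omega(z_h)+n^{-d-4}).\tag{A.7}$$

*Step 4: summation.* Consider the subdifferential at $b_h$ of the averaged *sample* criterion, multiplied by $m^{1/2}$. This cell has volume $\alpha_h$. It contains $m^{1/2}\Psi_n(b_h)$, and all its points are within $O(m^{1/2}/n)$ of $z_h$. Distinct cells have disjoint interiors, since an interior subgradient determines the point at which it is a subgradient.

The cells cover $\{|z|\le cm^{1/2}\}$. Indeed, subtract $m^{-1/2}z^\top b$ from the criterion. The convexity argument of Lemma A.1 puts all minimizers inside $\mathcal B$, and an extreme minimizer is some $b_h$.

It follows that $\sum_h\alpha_h(1+|z_h|)^{-d-1}=O(1)$, and that $\sum_h\alpha_hg(z_h)=\int g+O(\epsilon_n)$ whenever $g$ is a polynomial times $\phi_\Omega$. Multiply (A.7) by $m\Psi_n(b_h)\Psi_n(b_h)^\top$ and sum. The term in $\Pi$ integrates to zero, so

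$$\Omega^*=\Omega+m^{-1/2}(p-\tfrac12)\sum_h\alpha_hg(z_h,x_h^+)+O(\epsilon_n),\tag{A.8}$$

where $g(z,y)=zz^\top\phi_\Omega(z)\,z^\top\Omega^{-1}y$ is odd in $z$.

Put $\tilde z_h=m^{1/2}J(b_h-\beta)$. Our choice of $\mathcal B$ ensures $|z_h-\tilde z_h|\le|\tilde z_h|/2+C$. By (A.6) and the rapid decay of $\nabla_zg$, replacing $z_h$ by $\tilde z_h$ changes the sum in (A.8) by $O(m^{1/2}\epsilon_n)$.

*Step 5: the remaining sum.* We no longer fix the sample. Up to the factor $n^{-d}\binom nd$, the sum $\sum_h\alpha_hg(\tilde z_h,x^+_h)$ is a $U$-statistic of order $d$. Its kernel is

$$m^{d/2}|\det X_h|\,g(m^{1/2}JX_h^{-1}e_h,x_h^+)\,1\{h\in\mathcal H\},$$

where $e_h=(e_j)_{j\in h}$. Substituting $e_h=m^{-1/2}X_hz$, we find that the kernel has mean

$$\mathbb E\Big\{(\det X_h)^2\int_{|z|\le r_0\sqrt m}g(Jz,x_h^+)\prod_{j\in h}f(m^{-1/2}x_j^\top z\,|x_j)\,dz\Big\}.$$

This is $O(m^{-1/2})$, because $g$ is odd and $f$ is Lipschitz.

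Since $|e_j|\le C|X_h^{-1}e_h|$, the kernel is bounded in norm by

$$C\prod_{j\in h}m^{1/2}(1+m^{1/2}|e_j|)^{-2}1\{|e_j|<\delta\}.$$

Each factor has mean $O(1)$ and second moment $O(m^{1/2})$. The conditional expectation of the kernel given $j$ observations thus has second moment $O(m^{j/2})$. Hoeffding's variance formula bounds the variance of the statistic by $C\sum_{j=1}^d(m^{1/2}/n)^j=O(a_n^2)$. The statistic is therefore $O_p(m^{-1/2}+a_n)$, and contributes $O_p(\epsilon_n)$ to (A.8). □

We now expand $\hat V_m$. Put $\zeta=m^{1/2}(\beta^*-\hat\beta)$, $\zeta_0=m^{1/2}(\hat\beta-\beta)$ and $w=m^{1/2}W$. Define

$$\Delta=G_n(\zeta_0+\zeta)-G_n(\zeta_0),\qquad R=m^{1/2}\{\Psi(\beta^*)-\Psi(\hat\beta)\}-J\zeta .$$

By Lemma A.1, the vectors $\zeta$, $w$ and $\Delta$ are $\bar O(1)$, while $\zeta_0=\bar O((m/n)^{1/2})$ and $R=\bar O(m^{-\nu_1/2})$. Since $m^{1/2}\Psi_n(\hat\beta)=\bar O(a_n^2)$,

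$$J\zeta=w-a_n\Delta-R+\bar O(a_n^2).\tag{A.9}$$

With $\Xi_n=\mathbb E^*(w\Delta^\top)$, this yields

$$nJ\hat V_mJ=\Omega^*-a_n(\Xi_n+\Xi_n^\top)-\mathbb E^*(wR^\top+Rw^\top)+O_p(a_n^2+\mathbb E^*|R|^2).\tag{A.10}$$

Here $\mathbb E^*|R|^2=O_p(m^{-\nu_1})=O_p(m^{-\nu/2})$. If $\nu\le1$, then also $\mathbb E^*wR^\top=O_p(m^{-\nu/2})$. If $\nu>1$, put $Q(z)=\frac12\mathbb E\{xf'(0|x)(x^\top z)^2\}$. Taylor expansion and (A.9) give

$$R=m^{-1/2}\{Q(\zeta_0+\zeta)-Q(\zeta_0)\}+\bar O(m^{-\nu/2})=m^{-1/2}Q(J^{-1}w)+\bar O(m^{-\nu/2}+n^{-1/2}).$$

The third moment bound in Lemma A.2 then gives $\mathbb E^*wR^\top=O_p(\ell/m+m^{-\nu/2}+n^{-1/2})$. Thus, for every $\nu\le2$ and without (D),

$$nJ\hat V_mJ=\Omega^*-a_n(\Xi_n+\Xi_n^\top)+O_p(m^{-\nu/2})+o_p(a_n).\tag{A.11}$$

We may replace $\Omega^*$ by $\Omega$, using Lemma A.2 if $\nu\le1$ and Lemma A.3 otherwise.

Next we find the limit of $\Xi_n$. Local processes such as $G_n$ are familiar from the second-order theory of regression quantiles; see Knight (2002). On $|z|\le K$, the process $G_n$ is the empirical process of the functions

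$$m^{1/4}x\big(1\{e<m^{-1/2}x^\top z\}-1\{e<0\}\big).$$

These classes have bounded VC index. Their envelopes are bounded in $L^2$ and are uniformly $O(m^{1/4})=o(n^{1/2})$. The squared $L^2$ distance between the functions at $z$ and $z'$ is $O(|z-z'|)$. These properties imply asymptotic equicontinuity (van der Vaart and Wellner (1996), Theorem 2.11.22). Computing covariances shows that $G_n$ converges weakly, uniformly on compact sets, to the continuous Gaussian process

$$G(z)=\int x\big(1\{s<x^\top z\}-1\{s<0\}\big)\,\mathcal N(dx,ds),$$

where $\mathcal N$ is white noise with intensity $f(0|x)P(dx)ds$. Translation of $s$ shows that $G$ has stationary increments.

By Lemma A.1 and (A.1), $n^{1/2}(\hat\beta-\beta)=-J^{-1}n^{1/2}\Psi_n(\beta)+o_p(1)$. The covariance of $n^{1/2}\Psi_n(\beta)$ with $G_n(z)$ is $O(m^{-1/4})$. Along any subsequence on which $m/n$ converges, $(G_n,\zeta_0)$ therefore converges to a pair $(G,Z_0)$ with independent components.

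By (A.9), $\zeta-J^{-1}m^{1/2}U$ and $w-J\zeta$ tend to zero in every $L^q$. The conditional central limit theorem shows that the conditional law of $\zeta$ tends to $N(0,\Sigma)$ in probability. Hence

$$\Xi_n=J\int z\{G_n(\zeta_0+z)-G_n(\zeta_0)\}^\top\phi_\Sigma(z)\,dz+o_p(1).$$

To justify this step, partition a large cube into finitely many small cubes and use equicontinuity on each. The contribution from outside the large cube is controlled by the moments of $\zeta$ and the weighted bound on $G_n$ in Lemma A.1.

The same truncation allows passage to the limit. By independence and stationarity of increments, $J^{-1}\Xi_n$ converges in law to $\int zG(z)^\top\phi_\Sigma(z)dz$, whichever subsequence is used. Since

$$\int z1\{x^\top z>s\}\phi_\Sigma(z)dz=\Sigma x\,\phi_{x^\top\Sigma x}(s),$$

this limit equals $\Sigma H$, where $H=\int xx^\top\phi_{x^\top\Sigma x}(s)\,\mathcal N(dx,ds)$. The identity $\int\phi_{\sigma^2}^2=(2\sqrt\pi\sigma)^{-1}$ gives (3.3). Thus $-J^{-1}(\Xi_n+\Xi_n^\top)J^{-1}$ converges in law to $-S$, which has the same law as $S$.

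It remains to treat $V_n$. Repeat the proofs of Lemmas A.1 and A.2 for $n$ draws from the population. Then $W$ and $U$ become $\Psi(\hat\beta)$ and $-\Psi_n(\beta)$. General position allows $\ell$ to be replaced by 1. We obtain $\mathbb E\Psi(\hat\beta)=O(n^{-1})$ and $n\mathbb E\Psi(\hat\beta)\Psi(\hat\beta)^\top=\Omega+O(n^{-1/2})$. As $J(\hat\beta-\beta)=\Psi(\hat\beta)+\bar O(n^{-(1+\nu_1)/2})$,

$$nV_n=\Sigma+O(n^{-\nu_1/2})=\Sigma+O(m^{-\nu/2})+o(a_n).\tag{A.12}$$

Combine (A.11) and (A.12), divide by $a_n$, and include the $o_p(1)$ terms in $S_n$. This proves (3.2), for either $V_n$ or $n^{-1}\Sigma$.

Centring at $\mathbb E^*\beta^*$ subtracts $(\mathbb E^*\zeta)(\mathbb E^*\zeta)^\top$ from $n\hat V_m$. By (A.9) and Lemma A.2 this is $O_p(a_n^2+m^{-\nu_1})$, so (3.2) is unaffected.

Finally, suppose $x\equiv1$ and $\mathbb E|Y|^\eta<\infty$, and take $A>1/\eta$. With probability tending to one, $\max_i|Y_i|\le n^A$, and then truncation does not change $\hat V_m$. Also $P(|Y_{([np]+1)}|>t)\le2^n(Ct^{-\eta})^{cn}$ for large $n$ and $t$. Integration over $t>n^A$ shows that truncation changes $V_n$ negligibly. □

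### A.2 *Proof of Corollary* 3.1

By (3.2), the relative error is $a_nS_n+O_p(m^{-\nu/2})$. Equating $a_n$ and $m^{-\nu/2}$ gives (i). For $m=n$, the second term is $o_p(a_n)$ if $\nu>1/2$, while $a_n\le n^{-\nu/2}$ if $\nu\le1/2$. This gives (ii) and (iii). □

### A.3 *Proof of Proposition* 3.1

On a subsequence with $m/n$ bounded away from zero, Theorem 3.1 gives exact order $n^{-1/4}$, which exceeds $n^{-\nu/(2\nu+1)}$. We may therefore assume $m=o(n)$, so that $\zeta_0\to0$ in every $L^q$.

For $\nu<2$, take a bounded symmetric $Y$ with density $1+|s|^\nu$ near zero. Then $J=1$ and $\Sigma=1/4$. Outside a negligible event,

$$R=m^{-\nu/2}\{g(\zeta_0+\zeta)-g(\zeta_0)\},\qquad g(z)=z|z|^\nu/(1+\nu).$$

Hence $m^{\nu/2}\mathbb E^*(wR)$ tends in probability to $(1+\nu)^{-1}\int|z|^{2+\nu}\phi_{1/4}(z)dz>0$.

For $\nu=2$, take $Y$ uniform on $(-1/2,1/2)$. Then $R=0$. In (A.3), $m\mathbb E(\tau-p)^2$ equals $m/\{4(m+1)\}$ for even $m$ and $m/\{4(m+2)\}$ for odd $m$.

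In both cases $n^{-\nu_1/2}=o(a_n+m^{-\nu/2})$. So (A.3), (A.10) and (A.12) give

$$n(\hat V_m-V_n)=-2a_n\Xi_n-c_nm^{-\nu/2}+o_p(a_n+m^{-\nu/2}),$$

with nonrandom $c_n$ bounded between two positive constants. Since $\Xi_n$ has a nondegenerate normal limit, the right side is not $o_p(a_n+m^{-\nu/2})$. Finally, $a_n+m^{-\nu/2}\ge n^{-\nu/(2\nu+1)}$ for every $m$. □

### A.4 *Proof of Theorem* 4.1

The maximal inequality and Lemma A.1 give $\hat\Omega=\Omega+O_p(n^{-1/2})$. By Lemma A.2 and (A.9),

$$\Omega^*-\hat\Omega=O_p(m^{-1/2})+o_p(a_n),\qquad\hat\Gamma=J^{-1}+O_p(a_n+m^{-\nu_1/2}).$$

Since $1+\nu_1\ge\nu$, it follows that

$$\hat\Gamma(\Omega^*-\hat\Omega)\hat\Gamma^\top=J^{-1}(\Omega^*-\Omega)J^{-1}+O_p(m^{-\nu/2})+o_p(a_n).$$

Thus (A.11) holds with $\tilde V_m$ and $\Omega$ in place of $\hat V_m$ and $\Omega^*$. Neither the limit of $\Xi_n$ nor (A.12) uses (D). This proves (3.2) for $\tilde V_m$, and the argument of Section A.2 applies unchanged. □

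## References

Banerjee, I. and Chakrabarty, S. (2025). CLT and Edgeworth expansion for m-out-of-n bootstrap estimators of the Studentized median, arXiv:2505.11725.

Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*, Wiley, New York.

Brown, B. M. and Wang, Y.-G. (2005). Standard errors and covariance matrices for smoothed rank estimators, *Biometrika*, **92**, 149–158.

Buchinsky, M. (1995). Estimating the asymptotic covariance matrix for quantile regression models: a Monte Carlo study, *Journal of Econometrics*, **68**, 303–338.

Cheung, K. Y. and Lee, S. M. S. (2005). Variance estimation for sample quantiles using the m out of n bootstrap, *Annals of the Institute of Statistical Mathematics*, **57**, 279–290.

De Angelis, D., Hall, P. and Young, G. A. (1993). Analytical and bootstrap approximations to estimator distributions in $L^1$ regression, *Journal of the American Statistical Association*, **88**, 1310–1316.

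Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984). A note on bootstrapping the sample median, *Annals of Statistics*, **12**, 1130–1135.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression, arXiv:2511.00820.

Hahn, J. (1995). Bootstrapping quantile regression estimators, *Econometric Theory*, **11**, 105–121.

Hall, P. and Martin, M. A. (1988). Exact convergence rate of bootstrap quantile variance estimator, *Probability Theory and Related Fields*, **80**, 261–268.

Hall, P., DiCiccio, T. J. and Romano, J. P. (1989). On smoothing and the bootstrap, *Annals of Statistics*, **17**, 692–704.

Kato, K. (2011). A note on moment convergence of bootstrap M-estimators, *Statistics & Decisions*, **28**, 51–61.

Kato, K. (2012). Asymptotic normality of Powell's kernel estimator, *Annals of the Institute of Statistical Mathematics*, **64**, 255–273.

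Knight, K. (2002). Comparing conditional quantile estimators: first and second order considerations, Technical Report, University of Toronto.

Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica*, **46**, 33–50.

Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes, *Annals of Statistics*, **40**, 1714–1736.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions, *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press, Cambridge.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Zeng, D. and Lin, D. Y. (2008). Efficient resampling methods for nonsmooth estimating functions, *Biostatistics*, **9**, 355–363.

Zhu, Y. (2018). Learning non-smooth models: instrumental variable quantile regressions and related problems, arXiv:1805.06855.
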